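\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\begin{center}
\textbf{\large The primal-dual fixed point algorithm with dynamic stepsize:\\
a corrected convergence theorem with a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract}
Wen, Yue, Tang and Peng state that the relaxed primal-dual fixed point
algorithm PDFP$^2O_{DS_n}$ converges for all stepsize sequences that
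asymptotically obey the bounds known for constant stepsizes. This theorem
cannot be proved at its stated strength, because it is false: a scalar lasso
problem has an orbit of period two that avoids the minimizer. We prove its
entire conclusion, over its entire parameter range, when the stepsizes have
finite total variation and a fixed point exists. The proof expands one square
and follows a moving fixed point. It uses no convergence theorem and no theory
of nonexpansive mappings. We also show that no nonsummable bound on the
stepsize increments is sufficient, and that the iterates can be unbounded even
when the stepsizes converge and all the iteration operators have the same
fixed points.

\medskip
\noindent\textbf{Mathematics Subject Classification} 47H09, 90C25

\section{Introduction}

This paper concerns the convergence of a splitting method with varying
parameters for the problem
\begin{equation}\label{P}
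\min_{x\in\R^d}\ f_1(Dx)+f_2(x).
\end{equation}
Here $D:\R^d\to\R^m$ is linear and nonzero, and $f_1$ belongs to the class
$\Gamma_0(\R^m)$ of proper lower semicontinuous convex functions. The function
$f_2:\R^d\to\R$ is convex and $\nabla f_2$ is $1/\beta$-Lipschitz, with
$\beta>0$. A typical instance is total variation restoration, where $f_2$ is a
least squares term, $D$ is a discrete gradient and $f_1$ is a norm. We write
$\|\cdot\|$ for Euclidean and operator norms, so that
$\|D\|^2=\lambda_{\max}(DD^T)$.

For \eqref{P}, Wen, Yue, Tang and Peng \cite{WYTP} introduced the algorithm
PDFP$^2O_{DS_n}$, recalled in section 2. It has stepsizes
$\gamma_n,\lambda_n>0$ and relaxation parameters $\alpha_n\in(0,1)$, subject to
\begin{equation}\label{H}
\left\{
\begin{aligned}
&0<\liminf\gamma_n\le\limsup\gamma_n<2\beta,\\
&0<\liminf\lambda_n\le\limsup\lambda_n\le 1/\|D\|^2,\\
&0<\liminf\alpha_n\le\limsup\alpha_n<1.
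\end{aligned}
\right.
\end{equation}
Their main result \cite[Theorem 3.3]{WYTP} asserts that, under \eqref{H}, the
iterates $(v_n,x_n)$ converge to a fixed point of the constant stepsize
operator, and that the limit of $x_n$ solves \eqref{P}.

Both assertions fail in Example \ref{ex:cycle}, which can be checked by hand.
Some further hypothesis is therefore unavoidable. We add
\begin{equation}\label{BV}
\sum_{n}\bigl(|\gamma_{n+1}-\gamma_n|+|\lambda_{n+1}-\lambda_n|\bigr)<\infty,
\end{equation}
and we make explicit the necessary assumption that a fixed point exists. The
algorithm, the range \eqref{H} and the conclusion stay as they are in
\cite{WYTP}. Given \eqref{H}, condition \eqref{BV} holds for constant
stepsizes, for summable perturbations of them, and for all eventually monotone
stepsizes. It places no restriction on $\alpha_n$.

Section 2 describes the algorithm and locates the gap in \cite{WYTP}. Section 3
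contains the whole convergence proof. Section 4 compares it with earlier proofs
and credits the ideas it borrows. Section 5 gives counterexamples to the
original statement and to weaker corrections of it.

\section{The Fixed Point Algorithm and Its Dynamic Version}

For $f\in\Gamma_0(\R^m)$, Moreau's proximity operator \cite{Moreau} sends $w$
to the minimizer $\prox_f(w)$ of $f+\frac12\|\cdot-w\|^2$. Given
$\gamma,\lambda>0$, put
\[
r=\gamma/\lambda,\qquad M=I-\lambda DD^T,\qquad g(x)=x-\gamma\nabla f_2(x).
\]
Define $T=T_{\gamma,\lambda}$ on $\R^m\times\R^d$ by
$T(v,x)=(\tilde v,\tilde x)$, where
\begin{equation}\label{T}
\left\{
\begin{aligned}
\tilde v&=(I-\prox_{rf_1})\bigl(Dg(x)+Mv\bigr),\\
\tilde x&=g(x)-\lambda D^T\tilde v.
\end{aligned}
\right.
\end{equation}
Iterating $T$ is the method PDFP$^2O$ of Chen, Huang and Zhang \cite{CHZ}. It
was found for least squares by Loris and Verhoeven \cite{LV}, and again by
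Drori, Sabach and Teboulle \cite{DST}. The authors of \cite{WYTP} relax this
iteration and use $T^n=T_{\gamma_n,\lambda_n}$ at step $n$ (the superscript is
an index).

\begin{algorithm}[H]
\caption{PDFP$^2O_{DS_n}$ \cite{WYTP}.}
Initialization: take any $u_0=(v_0,x_0)\in\R^m\times\R^d$.\\
Iterations ($n\ge0$): compute $u_{n+1}=(v_{n+1},x_{n+1})$ by
\[
u_{n+1}=\alpha_nu_n+(1-\alpha_n)T^nu_n .
\]
\end{algorithm}

The proof in \cite{WYTP} treats a convergent subsequence of $\lambda_n$ as if
it were the whole sequence. Then, in its formula (3.27), it treats a fixed
point of $T$ as a fixed point of every $T^n$. Lemma \ref{lem:impl} below shows
that the fixed points in fact move with $\gamma_n/\lambda_n$. Our proof
compares $u_n$ with such a moving point.

\section{Convergence analysis}

\subsection{Estimates for one step}

Recall that $y\in\partial f(p)$ means $f(p')\ge f(p)+\langle y,p'-p\rangle$ for
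all $p'$. For $f\in\Gamma_0(\R^m)$, this definition shows at once that the
graph of $\partial f$ is closed and that $\partial f$ is monotone:
$\langle y-y',p-p'\rangle\ge0$ if $y\in\partial f(p)$ and $y'\in\partial f(p')$.
The optimality condition for $p=\prox_f(w)$ is $w-p\in\partial f(p)$.

\begin{defn}
For $u=(v,x)$ let $\|u\|_\lambda^2=\|x\|^2+\lambda\|v\|^2$. The set of
primal-dual solutions of \eqref{P} is
\[
Z=\{(y,x):\ y\in\partial f_1(Dx),\ \ \nabla f_2(x)+D^Ty=0\}.
\]
\end{defn}

If $(y,x)\in Z$, then $x$ solves \eqref{P}, as one sees by adding the
subgradient inequalities for $f_1$ and $f_2$. The first lemma is classical
\cite{BH}, and we include its textbook proof.

\begin{lem}\label{lem:grad}
If $0<\gamma\le2\beta$, then $\|g(x)-g(x')\|\le\|x-x'\|$ for all $x,x'$.
\end{lem}

\begin{proof}
Let $\Delta=\nabla f_2(x)-\nabla f_2(x')$. The convex function
$h=f_2-\langle\nabla f_2(x'),\cdot\rangle$ is minimal at $x'$. Its gradient is
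$1/\beta$-Lipschitz and equals $\Delta$ at $x$, so
$h(x')\le h(x-\beta\Delta)\le h(x)-\frac\beta2\|\Delta\|^2$. Adding the
corresponding inequality with $x$ and $x'$ exchanged gives
$\beta\|\Delta\|^2\le\langle\Delta,x-x'\rangle$. Hence
$\|x-x'-\gamma\Delta\|^2\le\|x-x'\|^2-\gamma(2\beta-\gamma)\|\Delta\|^2$.
\end{proof}

\begin{lem}\label{lem:impl}
We have $T(v,x)=(\tilde v,\tilde x)$ if and only if
\begin{equation}\label{impl}
\tilde x+\lambda D^T\tilde v=g(x),\qquad
\tilde v/r\in\partial f_1\bigl(D\tilde x+M(v-\tilde v)\bigr).
\end{equation}
In particular, $\Fix T=\{(ry,x):(y,x)\in Z\}$.
\end{lem}

\begin{proof}
The first line of \eqref{T} says that
$\tilde v/r\in\partial f_1(Dg(x)+Mv-\tilde v)$. Substitute for $g(x)$ from the
second line. For the last claim, put $(\tilde v,\tilde x)=(v,x)$.
\end{proof}

\begin{lem}\label{lem:step}
Let $0<\gamma\le2\beta$, $\lambda>0$ and $\kappa=\max\{0,\lambda\|D\|^2-1\}$.
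For all $u$, all $\hat u\in\Fix T$ and all $\alpha\in[0,1]$,
\[
\|\alpha u+(1-\alpha)Tu-\hat u\|_\lambda^2
\le\|u-\hat u\|_\lambda^2-(1-\alpha)(\alpha-\kappa)\|u-Tu\|_\lambda^2 .
\]
\end{lem}

\begin{proof}
Write $u-\hat u=(a,b)$, $Tu-\hat u=(\tilde a,\tilde b)$ and
$Q(a)=\langle a,Ma\rangle=\|a\|^2-\lambda\|D^Ta\|^2$. Compare \eqref{impl} at
$u$ and at $\hat u$. Lemma \ref{lem:grad} and the monotonicity of
$\partial f_1$ give
\begin{gather*}
\|\tilde b+\lambda D^T\tilde a\|^2\le\|b\|^2,\\
2\langle\tilde a,D\tilde b\rangle\ge2\langle\tilde a,M(\tilde a-a)\rangle
=Q(\tilde a)-Q(a)+Q(\tilde a-a).
\end{gather*}
Expanding the square and inserting the second inequality, we get
\[
\|\tilde b\|^2+\lambda\|\tilde a\|^2\le\|b\|^2+\lambda Q(a)-\lambda Q(\tilde a-a).
\]
Since $-\kappa\|\cdot\|^2\le Q\le\|\cdot\|^2$, it follows that
$\|Tu-\hat u\|_\lambda^2\le\|u-\hat u\|_\lambda^2+\kappa\|u-Tu\|_\lambda^2$.
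This proves the claim, because its left side equals
\[
\alpha\|u-\hat u\|_\lambda^2+(1-\alpha)\|Tu-\hat u\|_\lambda^2
-\alpha(1-\alpha)\|u-Tu\|_\lambda^2.\qedhere
\]
\end{proof}

\subsection{General convergence}

\begin{thm}\label{thm:main}
Suppose that $Z\ne\emptyset$ and that \eqref{H} and \eqref{BV} hold. Let
$\gamma=\lim\gamma_n$ and $\lambda=\lim\lambda_n$. Then, from any starting
point, the sequence $u_n=(v_n,x_n)$ of PDFP$^2O_{DS_n}$ converges to a fixed
point of $T=T_{\gamma,\lambda}$, and $x_n$ converges to a solution of \eqref{P}.
\end{thm}

\begin{proof}
Put $r_n=\gamma_n/\lambda_n$ and
$\delta_n=|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|$. The stepsizes are bounded
above and away from zero, so $\sum\delta_n<\infty$. Take any
$(\hat y,\hat x)\in Z$ and set
\[
\hat u_n=(r_n\hat y,\hat x)\in\Fix T^n,\qquad
e_n=\|u_n-\hat u_n\|_{\lambda_n},\qquad
e_n^+=\|u_{n+1}-\hat u_n\|_{\lambda_n}.
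\]
By \eqref{H}, $\max\{0,\lambda_n\|D\|^2-1\}\to0$. Hence Lemma \ref{lem:step}
gives $c>0$ such that
\begin{equation}\label{descent}
c\|u_n-T^nu_n\|^2\le e_n^2-(e_n^+)^2\qquad\text{for all large }n.
\end{equation}
In particular $e_n^+\le e_n$. By the triangle inequality,
\[
e_{n+1}\le\|u_{n+1}-\hat u_n\|_{\lambda_{n+1}}
+\|\hat u_n-\hat u_{n+1}\|_{\lambda_{n+1}}
\le\Bigl(1+\frac{\delta_n}{\lambda_n}\Bigr)e_n^+
+\sqrt{\lambda_{n+1}}\,\|\hat y\|\,\delta_n .
\]
So there is a constant $C$ such that, for all large $n$,
\begin{equation}\label{move}
\log(1+e_{n+1})-C\delta_n\le\log(1+e_n^+)\le\log(1+e_n).
\end{equation}
The nonnegative sequence $\log(1+e_n)+C\sum_{k\ge n}\delta_k$ is therefore
eventually nonincreasing. Thus $e_n$ converges, and by \eqref{move} $e_n^+$ has
the same limit. It follows that $u_n$ is bounded and, by \eqref{descent}, that
$u_n-T^nu_n\to0$.

Let $u_{n_j}\to\bar u$, so that also $T^{n_j}u_{n_j}\to\bar u$. The graph of
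$\partial f_1$ is closed, so we may pass to the limit in \eqref{impl}. This
gives $T\bar u=\bar u$, that is, $\bar u=(r\bar y,\bar x)$ with
$(\bar y,\bar x)\in Z$. Now choose $(\hat y,\hat x)=(\bar y,\bar x)$ above. Then
$\hat u_n\to\bar u$ and $e_{n_j}\to0$. Since $e_n$ converges, $e_n\to0$. Hence
$u_n\to\bar u$, and $\bar x$ solves \eqref{P}.
\end{proof}

\begin{rmk}
By Lemma \ref{lem:impl}, $Z\neq\emptyset$ says exactly that $T$ has a fixed
point, so the conclusion cannot hold without it. It holds whenever \eqref{P}
has a solution and the range of $D$ meets the relative interior of
$\operatorname{dom}f_1$ \cite[Theorems 23.8 and 23.9]{Rock}. This includes every
solvable problem with $f_1$ finite. Solvability alone, the standing assumption
of \cite{WYTP}, is not enough. Take $Dx=(x,0)$ and $f_2=0$, and let
$f_1(s,t)=-\sqrt t$ for $t\ge0$ and $+\infty$ otherwise. Then every $x$ is a
solution, but $\partial f_1(Dx)=\emptyset$.
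\end{rmk}

\section{Connections to other proofs}

\subsection{Constant stepsizes}

Chen, Huang and Zhang \cite{CHZ} introduced the norm $\|\cdot\|_\lambda$,
related the fixed points of $T$ to \eqref{P}, and proved that $T$ is
nonexpansive when $\lambda\|D\|^2\le1$. For $\kappa=0$, Lemma \ref{lem:step} is
a short derivation of the part of their result that is needed here. The term
$\kappa$ is present because \eqref{H} allows $\lambda_n\|D\|^2>1$ for every $n$.

The implicit form \eqref{impl} is also known. Li and Yan \cite{LY} combine it
with monotonicity, as we do, in a longer computation that reaches
$\lambda\|D\|^2<4/3$ for constant stepsizes. In \cite{CCPV,CKCH} the method is
recognized as a forward-backward iteration in a metric built from $M$. That is
the shortest earlier argument we know. It requires $M$ to be positive definite,
and it leaves the convergence itself to the forward-backward theorem. This
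theorem rests in turn on maximal monotonicity, the composition of averaged
operators and the Krasnosel'ski\u{\i}--Mann theorem. Section 3 uses none of
these, and $\lambda\|D\|^2=1$ needs no separate treatment.

\subsection{Variable stepsizes}

The argument of \cite{WYTP} quotes the results of \cite{CHZ}, compares $T^n$
with $T$ through the resolvent identity \cite[Theorem 3.2]{WYTP}, and applies
the demiclosedness principle. Here one passage to the limit in \eqref{impl}
replaces the last two steps.

The closest valid statement we know is \cite[Proposition 4.3]{CCPV}, which is
deduced from a variable metric forward-backward theorem. It assumes
nondecreasing primal and dual steps and $\sup\lambda_n\|D\|^2<1$. It also
carries $y=v/r$ from one step to the next instead of $v$, which gives a
different algorithm when $r_n$ varies.

Summable increments are a familiar hypothesis for Douglas--Rachford splitting;
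see Lorenz and Tran-Dinh \cite{LT}, and also \cite{LMN}. Inequality
\eqref{move} is a quasi-Fej\'er estimate in a variable metric, in the spirit of
Combettes and V\~u \cite{CV}. Following a fixed point as it moves with the
stepsize is the idea behind the relocated iterations of Atenas, Bauschke, Dao
and Tam \cite{ABDT}, who add a relocation step to the algorithm. Theorem
\ref{thm:main} needs no such step. If one is allowed, however, the same proof
lets $\gamma_n$ oscillate freely, as was intended in \cite{WYTP}.

\begin{rmk}
Assume $Z\ne\emptyset$ and \eqref{H}, but not \eqref{BV}. Suppose that
$\lambda_n=\sigma\gamma_n^2$ for a constant $\sigma$, so that the dual and
primal steps have a fixed ratio, as in \cite{MP}. After each step, multiply
$v_{n+1}$ by $r_{n+1}/r_n$. With $y_n=v_n/r_n$ we then have
\[
e_n^2=\|x_n-\hat x\|^2+\sigma^{-1}\|y_n-\hat y\|^2,\qquad e_{n+1}=e_n^+,
\]
where $e_n^+$ is measured before the multiplication. By \eqref{descent}, $e_n$
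converges and $u_n-T^nu_n\to0$. Pass to the limit in \eqref{impl} along a
subsequence on which $u_n$ and $\gamma_n$ converge. This shows that $(y_n,x_n)$
has a cluster point in $Z$. Taking it as $(\hat y,\hat x)$ gives $e_n\to0$, so
$x_n$ converges to a solution of \eqref{P}.
\end{rmk}

\section{Counterexamples}

Nothing in this section is used in the proof of Theorem \ref{thm:main}. We
first disprove \cite[Theorem 3.3]{WYTP}.

\begin{exmp}\label{ex:cycle}
Let $d=m=1$, $D=1$, $f_1(x)=20|x|$ and $f_2(x)=\frac12(x-15)^2$, with $\beta=1$.
The unique minimizer is $0$, and $Z=\{(15,0)\}$. Take $\gamma_n=1$ and
$\alpha_n=\frac12$, and let $\lambda_n=\frac12$ for even $n$ and $\lambda_n=1$
for odd $n$. Then \eqref{H} holds. We have
$T_{1,\lambda}(v,x)=(\tilde v,15-\lambda\tilde v)$, where $\tilde v$ is the
projection of $15+(1-\lambda)v$ onto $[-20/\lambda,20/\lambda]$. Starting from
$u_0=(18,1)$,
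\[
T^0u_0=(24,3),\qquad u_1=(21,2),\qquad T^1u_1=(15,0),\qquad u_2=(18,1)=u_0 .
\]
Thus $x_n=1,2,1,2,\dots$ does not converge, and neither of its cluster points
is a solution.
\end{exmp}

The same problem shows that \eqref{BV} is the weakest sufficient condition
among those that bound the size of the increments.

\begin{thm}
Let $\eta_n\ge0$. The sequence $u_n$ converges for all problems with
$Z\neq\emptyset$, all starting points, and all parameters satisfying \eqref{H}
and
\[
|\gamma_{n+1}-\gamma_n|+|\lambda_{n+1}-\lambda_n|\le\eta_n ,
\]
if and only if $\sum\eta_n<\infty$. This remains true if either one of the two
stepsize sequences is required to be constant.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. If $\sum\eta_n=\infty$, there is a
sequence $t_n\in[\frac12,1]$ with $|t_{n+1}-t_n|\le\eta_n$ that visits both
endpoints infinitely often. In the problem of Example \ref{ex:cycle}, take
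$\alpha_n=\frac12$ and either $(\gamma_n,\lambda_n)=(1,t_n)$ or
$(\gamma_n,\lambda_n)=(t_n,1)$. If $u_n\to\bar u$, then
$T^nu_n=2u_{n+1}-u_n\to\bar u$. Pass to the limit in \eqref{impl} along the
visits to each endpoint. This gives $\bar u=(15r,0)$ for two different values
of $r$, a contradiction.
\end{proof}

One might instead try to repair \cite[Theorem 3.3]{WYTP} by assuming what its
proof takes for granted, namely that the stepsizes converge, that
$\lambda_n\le\lambda$, and that $\Fix T^n=\Fix T$. Even together these
assumptions are not enough. The mechanism is classical parametric resonance,
which we analyze by first-order averaging: the iterates rotate slowly, and
$\lambda_n$ oscillates at twice their frequency.

\begin{thm}
Let $d=1$, $m=2$, $Dx=(x,0)$, $f_2=0$, $\beta=1$ and $\alpha_n=\frac12$. There
exist $f_1\in\Gamma_0(\R^2)$, a starting point, and stepsizes
$\gamma_n=\lambda_n\in[\frac12,1]$ tending to $1$, such that
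$\Fix T^n=\Fix T_{1,1}\neq\emptyset$ for all $n$ and $x_n$ is unbounded.
\end{thm}

\begin{proof}
For $\xi=(p,q)\in\R^2$ and $K\ge3$, define
\[
L=\log(K+\|\xi\|^2),\qquad \varepsilon=\varepsilon(\xi)=L^{-1/4},\qquad
\Phi(\xi)=\tfrac12q^2+\varepsilon^4pq+\tfrac12\varepsilon^6(p^2-q^2).
\]
All constants in $O(\cdot)$ below are absolute. We fix $K$ so large that
$\varepsilon\le(\log K)^{-1/4}$ is as small as the estimates require.

\emph{The function $f_1$.} Both $\|\xi\|\,\|\nabla L\|$ and
$\|\xi\|^2\|\nabla^2L\|$ are $O(1)$. Hence
$\|\xi\|\,\|\nabla(\varepsilon^j)\|+\|\xi\|^2\|\nabla^2(\varepsilon^j)\|
=O(\varepsilon^{j+4})$ for $j=4,6$, and so
\begin{equation}\label{Phi}
\begin{aligned}
\nabla\Phi&=(\varepsilon^4q,\ q+\varepsilon^4p)+O(\varepsilon^6\|\xi\|),\\
\nabla^2\Phi&=\begin{pmatrix}\varepsilon^6&\varepsilon^4\\
\varepsilon^4&1-\varepsilon^6\end{pmatrix}+O(\varepsilon^8).
\end{aligned}
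\end{equation}
Both $\nabla^2\Phi$ and $I-\nabla^2\Phi$ have trace $1+O(\varepsilon^8)$ and
determinant $\varepsilon^6+O(\varepsilon^8)$, so both are positive definite.
Thus $I-\nabla\Phi$ is $1$-Lipschitz and is the gradient of a convex function.
By a theorem of Moreau \cite[Corollaire 10.c]{Moreau}, every such map equals
$\prox_{f_1}$ for some $f_1\in\Gamma_0(\R^2)$. With this $f_1$, with
$\gamma=\lambda$ and with $v=(a,w)$, formula \eqref{T} becomes
\[
(\tilde a,\tilde w)=\nabla\Phi\bigl(x+(1-\lambda)a,\ w\bigr),\qquad
\tilde x=x-\lambda\tilde a .
\]
Since $r=1$, the fixed point set is $Z$ for every $\lambda$. It contains the
origin because $\nabla\Phi(0)=0$.

\emph{The stepsizes.} Start from $a=w=0$ and $x=1$. At the current iterate,
write $x+iw=\rho e^{i\varphi}$ and $\varepsilon=\varepsilon(x,w)$, and choose
\[
\gamma=\lambda=1-\varepsilon(1+\sin2\varphi)\in[\tfrac12,1].
\]
Suppose that $\rho>0$ and $|a|\le\varepsilon\rho$, as is true at the start. Then
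$(1-\lambda)a=O(\varepsilon^2\rho)$, and adding this to $x$ changes
$\varepsilon$ by a factor $1+O(\varepsilon^2)$. By \eqref{Phi}, the next
iterate, marked by the subscript $+$, satisfies
\begin{gather*}
a_+=\tfrac12a+O(\varepsilon^4\rho),\\
x_+=x-\tfrac12\lambda\varepsilon^4w+O(\varepsilon^6\rho),\qquad
w_+=w+\tfrac12\varepsilon^4x+O(\varepsilon^6\rho).
\end{gather*}
Consequently
\[
\frac{x_++iw_+}{x+iw}=1+\tfrac i2\varepsilon^4
+\tfrac12(1-\lambda)\varepsilon^4e^{-i\varphi}\sin\varphi+O(\varepsilon^6).
\]
Taking logarithms gives
\begin{equation}\label{polar}
\begin{aligned}
\log\rho_+-\log\rho&=\tfrac14\varepsilon^5(1+\sin2\varphi)\sin2\varphi
+O(\varepsilon^6),\\
\varphi_+-\varphi&=\tfrac12\varepsilon^4+O(\varepsilon^5).
\end{aligned}
\end{equation}
In particular $\rho_+>0$, $\varepsilon_+=\varepsilon+O(\varepsilon^6)$ and
$|a_+|\le\frac12\varepsilon\rho+O(\varepsilon^4\rho)\le\varepsilon_+\rho_+$. By
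induction, \eqref{polar} holds at every step.

\emph{Divergence.} The function
$\psi(\varphi)=\frac14\cos2\varphi+\frac1{16}\sin4\varphi$ satisfies
\[
\tfrac14(1+\sin2\varphi)\sin2\varphi+\tfrac12\psi'(\varphi)=\tfrac18 .
\]
So for $G_n=\log\rho_n+\varepsilon_n\psi(\varphi_n)$, formula \eqref{polar}
yields
\[
G_{n+1}-G_n=\tfrac18\varepsilon_n^5+O(\varepsilon_n^6)
\in\bigl[\tfrac1{16}\varepsilon_n^5,\ \varepsilon_n^5\bigr].
\]
If the increasing sequence $G_n$ were bounded, then $\rho_n$ would be bounded
and $\varepsilon_n$ would be bounded away from zero, contradicting this
estimate. Hence $G_n\to\infty$. It follows that $\rho_n\to\infty$,
$\varepsilon_n\to0$, $\lambda_n\to1$ and $\sum\varepsilon_n^5=\infty$. By
\eqref{polar}, $\varphi_n$ increases to infinity in steps that tend to zero.
Therefore $x_n=\rho_n\cos\varphi_n\ge\rho_n/2$ infinitely often.
\end{proof}

\begin{thebibliography}{99}

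\bibitem{WYTP} M. Wen, S. Yue, Y. Tang and J. Peng, Efficient primal-dual fixed
point algorithm with dynamic stepsize for convex problems with applications to
imaging restoration, arXiv:1604.04852 (2016). All comments above refer to this
version.

\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace
hilbertien, Bull. Soc. Math. France 93 (2015), 273--299.

\bibitem{CHZ} P. Chen, J. Huang and X. Zhang, A primal-dual fixed point
algorithm for convex separable minimization with applications to image
restoration, Inverse Problems 29 (2013), 025011.

\bibitem{LV} I. Loris and C. Verhoeven, On a generalization of the iterative
soft-thresholding algorithm for the case of non-separable penalty, Inverse
Problems 27 (2011), 125007.

\bibitem{DST} Y. Drori, S. Sabach and M. Teboulle, A simple algorithm for a
class of nonsmooth convex-concave saddle-point problems, Oper. Res. Lett. 43
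(2015), 209--214.

\bibitem{BH} J.-B. Baillon and G. Haddad, Quelques propri\'et\'es des
op\'erateurs angle-born\'es et $n$-cycliquement monotones, Israel J. Math. 26
(1977), 137--150.

\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press,
1970.

\bibitem{LY} Z. Li and M. Yan, New convergence analysis of a primal-dual
algorithm with large stepsizes, arXiv:1711.06785.

\bibitem{CCPV} P. L. Combettes, L. Condat, J.-C. Pesquet and B. C. V\~u, A
forward-backward view of some primal-dual optimization methods in image
recovery, arXiv:1406.5439.

\bibitem{CKCH} L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi, Proximal
splitting algorithms for convex optimization: a tour of recent advances, with
new twists, arXiv:1912.00137.

\bibitem{LT} D. A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas--Rachford and
alternating direction method of multipliers: adaptive stepsizes and
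convergence, arXiv:1801.03765.

\bibitem{LMN} D. A. Lorenz, J. Marquardt and E. Naldi, The degenerate variable
metric proximal point algorithm and adaptive stepsizes for primal-dual
Douglas--Rachford, arXiv:2302.13128.

\bibitem{CV} P. L. Combettes and B. C. V\~u, Variable metric quasi-Fej\'er
monotonicity, Nonlinear Anal. 78 (2013), 17--31.

\bibitem{ABDT} F. Atenas, H. H. Bauschke, M. N. Dao and M. K. Tam, Relocated
fixed-point iterations with applications to variable stepsize resolvent
splitting, arXiv:2507.07428.

\bibitem{MP} Y. Malitsky and T. Pock, A first-order primal-dual algorithm with
linesearch, SIAM J. Optim. 28 (2018), 411--432.

\end{thebibliography}

\end{document}
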